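\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\uk}{\underline{k}}
\newcommand{\ok}{\overline{k}}
\newcommand{\uq}{\underline{q}}
\newcommand{\oq}{\overline{q}}
\newcommand{\oF}{\overline{F}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Capital Jumps Can Create Convergence Clubs and Sharp Borders in a Concave Spatial Ramsey Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the infinite-horizon Ramsey problem on a periodic spatial domain. Capital moves only by jumps, at a rate $\beta$ below the discount rate $\rho$. Utility and technology are strictly concave, and productivity is exogenous. Suppose that returns diminish slowly enough at the modified golden rule, that initial capital is Lipschitz with values in a prescribed positive range, and that productivity is a generic continuous function, possibly almost constant. For quadratic utility with an unattainable bliss point, and under a further explicit restriction on $\beta$, the optimal path splits the economy into a rich and a poor club. The share of locations near the modified golden rule tends to zero, both clubs keep a positive share, and every limit point of the path is a discontinuous optimal steady state. For a wider class of utilities, including the isoelastic ones, the same holds whenever net investment tends to zero in $L^1$. For that class we also give a condition under which arbitrarily small generic productivity differences cause recurrent inequality of a fixed size. It is sharp, apart from the case of equality, if $\beta\le\rho/2$.
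\end{abstract}

\section{Introduction}

A central question in the literature on spatial Ramsey models (cf.\ \citealp{brito04}, \citealp{bcz,bcf,bffg}) is whether an optimally managed economy evens out regional differences. In most of this work, capital spreads according to the Laplace operator. \citet{fmss,fmss2} proposed a nonlocal diffusion operator, which lets capital jump between distant places. They argue that such an operator keeps heterogeneity alive for longer and can retain discontinuities of the data. Their theorems concern existence and regularity over a finite horizon, and leave open what jumps do to the optimal distribution of capital in the long run.

We show that jumps can do much more than delay convergence. They can \emph{create} discontinuities from continuous data, and turn arbitrarily small differences in productivity into a permanent gap of fixed size. The economy then divides into convergence clubs with an empty middle, as in the twin peaks of \citet{quah}. Clubs are usually explained by a nonconcave technology or by externalities (cf.\ \citealp{skiba}, \citealp{ad}), and optimal agglomeration by spillovers (cf.\ \citealp{bxy}). Our economy has none of these features. Without mobility, each of its locations would converge to its own modified golden rule.

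The results concern a periodic economy with purely nonlocal diffusion and a jump rate below the discount rate (Assumption \ref{ass}). They require weak curvature of the technology at the modified golden rule and an \emph{irregular} productivity distribution. The latter property holds for generic continuous functions and, in the form we need, for steep zigzags of arbitrarily small height. The main result, Theorem \ref{thm:quad}, proves the formation of clubs and borders for quadratic utility, under an additional restriction on the jump rate. Initial capital need not be close to a steady state. For a dense set of productivities, almost every location eventually stays in one club forever. For the other utilities in Assumption \ref{ass}, Theorem \ref{thm:clubs} shows that clubs and borders form unless net investment never dies out. Theorem \ref{thm:threshold} gives a threshold for the amplification of small differences, which is explicit for Cobb--Douglas production with isoelastic utility.

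Several ingredients have predecessors. For local diffusion, \citet{brito04} and \citet{bx} found by linearization that a flat optimal steady state can be unstable. Our threshold is the high-frequency, nonlocal counterpart of their condition. That a concave one-sector problem can have several steady states when capital enters the objective goes back to \citet{kurz}; see also \citet{wf}. Each of our locations faces a problem of this kind, because its capital benefits other places. Our Lyapunov function exploits a symmetry of the type studied by \citet{ms}. Discontinuous stationary states of uncontrolled bistable convolution equations appear in \citet{bfrw}.

What we add is a global nonlinear description of optimal paths. Its key is Lemma \ref{lem:order}: a location that is sufficiently more productive than a neighbor cannot come to have both less capital and a higher shadow price. Two such locations that lingered near the modified golden rule would be in exactly this position.

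\section{The Model}

We consider data on $\R^n$ of an arbitrary period $\ell>0$ and set $\Omega:=\R^n/\ell\mathbb{Z}^n$. The measure is normalized to $|\Omega|=1$, the distance on $\Omega$ is written $|x-y|$, and $\|\cdot\|_s$ is the norm of $L^s(\Omega)$. The diffusion operator is
\[
\LL v:=\beta(Jv-v),\qquad Jv(x):=(2\pi\varepsilon^2)^{-n/2}\int_{\R^n}v(x-y)\,e^{-|y|^2/2\varepsilon^2}\,dy ,
\]
where $\varepsilon>0$. The operator $J$ is symmetric, preserves constants, and has its spectrum in $[0,1]$. Its periodized kernel is smooth and positive. Hence there is a constant $C_J$ with
\begin{equation}\label{J}
C_J^{-1}\|v\|_1\le Jv\le C_J\|v\|_1\quad\text{for }v\ge0,\qquad \Lip(Jv)\le C_J\|v\|_1 .
\end{equation}
With the net production function $f(a,k):=a\,p(k)-\delta k$, the capital accumulation equation reads
\begin{equation}\label{state}
k_t=\LL k+f(A(x),k)-c,\qquad k(\cdot,0)=k_0 .
\end{equation}
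This is the equation of \citet{fmss} without local diffusion and without productivity growth ($\alpha=0$ and $\phi\equiv0$ in their notation). Both are omitted in order to isolate the effect of jumps. We measure welfare per period cell instead of discounting in space, and we use an Inada technology.

\begin{definition}[Optimal Plan]
A plan is a pair of nonnegative functions $k\in W^{1,1}_{loc}([0,\infty);L^1(\Omega))$ and $c\in L^1_{loc}([0,\infty);L^1(\Omega))$ satisfying \eqref{state}. It is optimal if it maximizes
\[
\limsup_{T\to\infty}\int_0^T\!\!\int_\Omega e^{-\rho t}\,U(c(x,t))\,dx\,dt .
\]
\end{definition}

The following assumption is in force throughout.

\begin{ass}\label{ass}
a) We have $0<\beta<\rho$ and $\delta>0$. The function $p\in C[0,\infty)\cap C^2(0,\infty)$ satisfies
\[
p(0)=0,\qquad p'>0>p'',\qquad p'(\infty)=0,\qquad \limsup_{k\downarrow0}\frac{p'(2k)}{p'(k)}<1 .
\]
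b) Numbers $0<a_-<1<a_+$ and $0<k_-<\ok$ with $f(a_+,\ok)\le0$ are fixed. The function $A:\Omega\to[a_-,a_+]$ is continuous, and $k_0:\Omega\to[k_-,\ok]$ is Lipschitz. We set $\oF:=\max_k f(a_+,k)+\beta\ok$.

\noindent c) The utility $U\in C^2(0,\infty)$, with $U(0):=U(0+)$, satisfies $U''<0$ and $U'(\infty)\le0$. For some $\bar\sigma>0$, its risk tolerance satisfies
\[
\tau(c):=-U'(c)/U''(c)\ge c/\bar\sigma\qquad\text{for }0<c\le\oF .
\]
If $U'(0+)<\infty$, then $U\in C^2[0,\infty)$ and $U''(0)<0$.
\end{ass}

This covers Cobb--Douglas production, isoelastic and exponential utility, and $U(c)=bc-c^2/2$ with $b>\oF$. We call all data other than $A$ and $k_0$ the \emph{primitives}. Unless stated otherwise, constants depend only on the primitives, and $C$ may change from line to line.

At a shadow price $q>0$, the planner consumes
\[
\chi(q):=\operatorname*{arg\,max}_{c\ge0}\ (U(c)-qc).
\]
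The function $\chi$ is locally Lipschitz and nonincreasing. Where it is positive, it is the inverse of $U'$. Since a) implies $p'(0+)=\infty$, we can define the modified golden rule $k^*(a)$ by $f_k(a,k^*)=\rho$, and $k^\circ(a)$ by $f_k(a,k^\circ)=\rho+\beta$. We put
\[
\nu:=\frac{\rho-\beta}2,\qquad \Theta:=\max_{a_-\le a\le a_+}\left(\frac{k^*(a)}{k^\circ(a)}\right)^{\beta/\nu}.
\]
By concavity, $f(a,k)\ge\rho k$ for $k\le k^*(a)$.

An economy with constant $A$ and $k_0$ stays flat, so some heterogeneity is needed. We measure it in a way that imposes no lower bound on its amplitude.

\begin{definition}[Irregular Productivity]
For $A\in C(\Omega)$, $L>0$ and $\eta\ge0$, let
\[
\omega_{A,L}(\eta):=\sup\big\{\,|\{x:|A(x)-\vartheta(x)|\le\eta\}|\ :\ \Lip(\vartheta)\le L\big\}.
\]
We call $A$ \emph{$L$-irregular} if $\omega_{A,L}(0)=0$, and \emph{irregular} if this holds for every $L$.
\end{definition}

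The next lemma is a version of the classical category argument for nowhere differentiable functions.

\begin{lemma}\label{lem:generic}
(i) If $A$ is $L$-irregular, then $\omega_{A,L}(\eta)\to0$ as $\eta\to0$.\\
(ii) For each $L$, the Lipschitz functions with $\omega_{A,L}(\eta)=O(\eta)$ are dense in $C(\Omega)$.\\
(iii) The irregular functions form a residual subset of $C(\Omega)$.
\end{lemma}

\begin{proof}
Suppose that $A_j\to A$ uniformly, $\eta_j\to0$ and $\omega_{A_j,L}(\eta_j)\ge\mu>0$. Choose $\vartheta_j$ that attain the suprema up to $1/j$. A subsequence converges uniformly to an $L$-Lipschitz function $\vartheta$, and $|\{|A-\vartheta|\le\eta\}|\ge\mu$ for every $\eta>0$. Hence $\omega_{A,L}(0)\ge\mu$. This proves (i) and shows that the sets $\{A:\omega_{A,L}(0)\ge\mu\}$ are closed.

For (ii), take a Lipschitz function $A_1$ and add a periodic zigzag in $x_1$ with slopes $\pm(L+\Lip(A_1)+1)$ and arbitrarily small height. Call the sum $A$. On each monotone piece of the zigzag, $A-\vartheta$ is monotone in $x_1$ with slope at least $1$ in absolute value. Fubini's theorem gives $\omega_{A,L}(\eta)=O(\eta)$. The closed sets above are therefore nowhere dense. Taking their union over $L,1/\mu\in\N$ gives (iii).
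\end{proof}

\section{Existence of Solutions of the Optimality System}

The Pontryagin conditions of the problem are
\begin{equation}\label{os}
k_t=\LL k+f(A,k)-\chi(q),\qquad q_t=(\rho-f_k(A,k))\,q-\LL q .
\end{equation}
We construct a solution with bounds that are uniform in time. Only the sufficiency of \eqref{os} is needed.

\begin{lemma}\label{lem:verify}
Let $(k,q)$ be a measurable solution of \eqref{os} on $\Omega\times[0,\infty)$ with values in a compact subset of $(0,\infty)^2$. Then $(k,\chi(q))$ is the unique optimal plan starting from $k(\cdot,0)$.
\end{lemma}

\begin{proof}
Let $c=\chi(q)$, let $(\tilde k,\tilde c)$ be another plan, and put $d=\tilde k-k$. By concavity,
\[
U(\tilde c)-U(c)\le q(\tilde c-c)\le q\,(f_k(A,k)d+\LL d-d_t).
\]
By \eqref{os} and the symmetry of $\LL$, the discounted integral of the right-hand side over $\Omega\times[0,T]$ is $-e^{-\rho T}\int_\Omega (qd)(x,T)\,dx$. This is at most $e^{-\rho T}\sup(qk)$, which tends to zero. One of the two inequalities is strict wherever $(\tilde k,\tilde c)\neq(k,c)$, which gives uniqueness.
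\end{proof}

A location feels the rest of the economy only through $h:=\beta Jk$ and $g:=\beta Jq$. For fixed $x$ and $a=A(x)$, the system \eqref{os} becomes
\begin{equation}\label{loc}
\dot k=f(a,k)-\beta k+h-\chi(q),\qquad \dot q=(\rho+\beta-f_k(a,k))\,q-g .
\end{equation}
Most of our arguments compare two such systems.

\begin{lemma}\label{lem:diff}
For $i=1,2$, let $(k_i,q_i)$ solve \eqref{loc} on $[0,\infty)$ with $a_i\in[a_-,a_+]$ and bounded continuous $h_i,g_i$. Assume that both take values in a compact rectangle $Q\subset(0,\infty)^2$. Then $w=(u,v):=(k_1-k_2,\,q_2-q_1)$ satisfies
\begin{equation}\label{diff}
\dot w=G(t)w-s(t),\qquad
s=\begin{pmatrix}(a_2-a_1)\,p(k_2)+h_2-h_1\\ (a_2-a_1)\,p'(k_2)q_2+g_2-g_1\end{pmatrix},
\end{equation}
with a matrix $G$ such that $|G|\le C$ and $G_{12},G_{21}\le0$. Moreover,
\begin{equation}\label{mono}
u(t)v(t)\ge\int_t^\infty e^{-\rho(t'-t)}\big(\gamma\,u(t')^2-C|s(t')|\big)\,dt' .
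\end{equation}
Here $C,\gamma>0$ may also depend on $Q$.
\end{lemma}

\begin{proof}
Subtracting the equations gives \eqref{diff} with
\begin{align*}
G_{11}&=\frac{f(a_1,k_1)-f(a_1,k_2)}{k_1-k_2}-\beta, &
G_{12}&=\frac{\chi(q_2)-\chi(q_1)}{q_2-q_1},\\
G_{21}&=q_2\,\frac{f_k(a_1,k_1)-f_k(a_1,k_2)}{k_1-k_2}, &
G_{22}&=\rho+\beta-f_k(a_1,k_1).
\end{align*}
A quotient with zero denominator is read as a one-sided derivative. With $\bar f:=G_{11}+\beta$, we compute
\[
\frac{d}{dt}(uv)-\rho uv=-q_1\big(\bar f-f_k(a_1,k_1)\big)u-q_2\big(f_k(a_1,k_2)-\bar f\big)u+G_{12}v^2-s_1v-s_2u .
\]
Since $f_{kk}<0$, the right-hand side is at most $-\gamma u^2+C|s|$. Multiplying by $e^{-\rho t}$ and integrating gives \eqref{mono}.
\end{proof}

\begin{lemma}\label{lem:finite}
There are positive constants $\uk,\uq,\oq,q^\sharp,t_0$, with $q^\sharp=U'(0)$ if this value is finite, such that the following holds. For each $T>t_0$, the system \eqref{os} has a continuous solution on $\Omega\times[0,T]$ with $k(\cdot,0)=k_0$, $q(\cdot,T)=q^\sharp$, and
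\begin{equation}\label{bounds}
(k,q)\in Q:=[\uk,\ok]\times[\uq,\oq],\qquad q\le\Theta q^\sharp\quad\text{for }t\ge t_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of constants.} Let $\rho_1:=\rho+\beta+\delta$. By Assumption \ref{ass}\,a), there is $N\ge1$ with $a_+p'(Nk)\le a_-p'(k)/4\bar\sigma$ for all small $k$. We can then choose $\uk<k_-$ so small that $\Lambda:=a_-p'(\uk)/2\bar\sigma$ satisfies
\begin{equation}\label{choice}
\bar\sigma\Lambda\ge\rho_1,\qquad \tfrac12a_-\Lambda>\beta a_+N,\qquad \Lambda\ge a_+p'(N\uk)+\beta C_J^2 .
\end{equation}
The first inequality and $p(\uk)\ge\uk\,p'(\uk)$ give, for $a\in[a_-,a_+]$,
\[
f_k(a,\uk)-\rho-\beta\ge\bar\sigma\Lambda,\qquad f(a,\uk)\ge\tfrac12a_-p(\uk)\ge\rho\uk .
\]
Choose $q^\sharp$ with $\chi(q^\sharp)\le\nu\uk$, taking $q^\sharp=U'(0)$ if possible. Choose $q^\flat\in(0,q^\sharp)$ with $\chi(q^\flat)>\oF$. Finally, set
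\[
S_0:=\frac{\ok}{\chi(q^\flat)-\oF},\qquad \uq:=q^\flat e^{-\rho_1S_0},\qquad t_0:=\frac1\nu\log\frac{\ok}{\uk}.
\]

\emph{A truncated problem.} Let $\hat k$ be the projection of $k$ onto $[\uk,\ok]$. Given $h,g\in C(\Omega\times[0,T])$, consider for each $x$ the problem
\begin{align*}
k_t&=f(A,\hat k)-\beta\hat k+h-\chi(\max\{q,\uq\}), & k(x,0)&=k_0(x),\\
q_t&=(\rho+\beta)q-f_k(A,\hat k)\,q^+-g, & q(x,T)&=q^\sharp .
\end{align*}
The right-hand sides are locally Lipschitz and grow at most linearly. The first is nondecreasing in $q$, and the second is nondecreasing in $k$. By Kamke's comparison theorem (cf.\ \citealp[Chapter~3]{smith}), raising $q(x,0)$ does not lower $k$ or $q$ at later times. The second equation then shows that $q(x,0)\mapsto q(x,T)$ has difference quotients at least $e^{-CT}$. So the problem has a unique solution, which depends continuously on its data.

The map $(h,g)\mapsto(\beta J\hat k,\beta Jq)$ is continuous on $C(\Omega\times[0,T])^2$. It is compact by \eqref{J} and the bounds on $k_t$ and $q_t$. Gronwall's inequality bounds all solutions of $(h,g)=\lambda(\beta J\hat k,\beta Jq)$ with $0\le\lambda\le1$. Schaefer's theorem therefore gives a fixed point. We write $c=\chi(\max\{q,\uq\})$ and show that no truncation is active.

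\emph{First bounds.} On a terminal time interval on which $q>0$ everywhere, we have $q_t\le\rho_1q$ and thus $q\ge q^\sharp e^{-\rho_1T}$. Hence $q>0$ and $q_t\le\rho_1q$ on all of $[0,T]$. Where $k\ge\ok$, we have $k_t\le f(A,\ok)\le0$. Hence $k\le\ok$.

\emph{Lower bound for $k$.} Suppose that $k$ attains a global minimum $\le\uk$ at $(x,t)$. Then $t>0$. With $\mu:=J(\hat k-\uk)(x,t)\in[0,\ok]$, we have $k_t=f(A,\uk)+\beta\mu-c$ at this point. For $t=T$ this expression is positive, which is impossible. Thus $t<T$, $k_t=0$, and
\[
\tfrac12a_-p(\uk)+\beta\mu\le c\le\oF .
\]
In particular, $U'(c)=q$ near $(x,t)$. Therefore
\[
c_t=-\tau(c)\,q_t/q\ge\Lambda c\ge\Lambda\big(\tfrac12a_-p(\uk)+\beta\mu\big).
\]
On the other hand, $\hat k_t\le a_+p(\hat k)+\beta J(\hat k-\uk)$ almost everywhere, and this bound is continuous. By Jensen's inequality and \eqref{J}, the upper right time derivative of $h$ at $(x,t)$ is at most
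\[
\beta a_+p(\uk+\mu)+\beta^2C_J^2\mu\le\beta a_+Np(\uk)+\beta\big(a_+p'(N\uk)+\beta C_J^2\big)\mu .
\]
Here we used the tangent of $p$ at $N\uk$. By \eqref{choice}, this is smaller than $c_t$. The term $f(A,\hat k)-\beta\hat k$ has time derivative zero at $(x,t)$. Hence $k_t<0$ immediately after $t$, a contradiction. So $k>\uk$.

\emph{Lower bound for $q$.} Suppose that $q(x,t)\le\uq$. Then $q(x,\cdot)\le q^\flat<q^\sharp$ on $[t,t+S_0]\cap[0,T]$, so $t+S_0<T$. On this interval, $k_t\le\oF-\chi(q^\flat)$. This gives $k(x,t+S_0)\le0$, a contradiction.

\emph{Upper bound for $q$.} In the zone $Z:=\{k\le k^*(A(x)),\ q\ge q^\sharp\}$ we have
\[
k_t\ge(\rho-\beta)k-\nu\uk\ge\nu k,\qquad q_t\le\beta q,
\]
and $q_t\le0$ if $k\le k^\circ(A(x))$. Thus $q$ grows at most by the factor $\Theta$ during any stay in $Z$.

Suppose that the maximum of $q$ on $\Omega\times[t_0,T]$ exceeds $\Theta q^\sharp$ and is attained at $(x,t)$. Then $t<T$ and $0\ge q_t\ge(\rho-f_k)q$, so the location is in $Z$. Backward in time it cannot leave $Z$, because $k$ decreases and $q$ stays above $q^\sharp$. Hence $k(x,t)\ge e^{\nu t_0}k_0(x)>\ok$, which is impossible. Thus $q\le\Theta q^\sharp$ for $t\ge t_0$. Gronwall's inequality on $[0,t_0]$ now gives $\oq$.
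\end{proof}

\begin{theorem}\label{thm:exist}
There is a unique optimal plan $(k,c)$. It satisfies $c=\chi(q)$, where $(k,q)$ is a continuous solution of \eqref{os} on $\Omega\times[0,\infty)$ obeying \eqref{bounds}. The functions $k,q,k_t,q_t$ are Lipschitz in $t$, and $h,g$ are Lipschitz in $(x,t)$, with constants depending only on the primitives.
\end{theorem}

\begin{proof}
We first show that, for given $a$, $k(0)$ and bounded continuous $h,g\ge0$, the system \eqref{loc} has at most one solution on $[0,\infty)$ with values in $Q$. For two such solutions, \eqref{mono} at $t=0$ gives $u\equiv0$. Hence $\chi(q_1)=\chi(q_2)$ and $\dot v=G_{22}v$. If $v\not\equiv0$, then $v$ never vanishes, so consumption is identically zero. Then $\dot k\ge(\rho-\beta)k$ while $k\le k^*(a)$. Eventually $k\ge k^*(a)$ and $G_{22}\ge\beta$, which makes $v$ unbounded. Thus $v\equiv0$.

Now let $T\to\infty$ in Lemma \ref{lem:finite}. Along a subsequence, the equi-Lipschitz functions $h,g$ converge locally uniformly. For each $x$, the Arzel\`a--Ascoli theorem and the uniqueness just proved show that $(k,q)(x,\cdot)$ converges locally uniformly along this same subsequence. The same argument, applied to sequences $x_j\to x$, shows that the limit is continuous. Dominated convergence gives $h=\beta Jk$ and $g=\beta Jq$. Lemma \ref{lem:verify} yields optimality and uniqueness. The Lipschitz bounds follow from \eqref{J}, \eqref{os} and \eqref{bounds}.
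\end{proof}

\section{The Ramsey Optimum -- Formation of Convergence Clubs}

From now on, $(k,q,c)$ is the optimal path. We begin with the comparison principle on which the rest depends.

\begin{lemma}\label{lem:order}
There is a constant $L=C(1+\Lip(k_0))$ such that, for all $t\ge1$ and $x,y\in\Omega$,
\[
k(y,t)\le k(x,t)\ \text{ and }\ q(y,t)\ge q(x,t)\quad\Longrightarrow\quad A(y)-A(x)\le L|x-y| .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:diff} with index $1$ for $x$ and index $2$ for $y$. Suppose that $\Delta:=A(y)-A(x)>L|x-y|$. Since $h$ and $g$ are uniformly Lipschitz, for large $L$ both components of $s$ are at least $\frac12\min\{p(\uk),p'(\ok)\uq\}\Delta$ at all times.

For $t\le t'$, let $\Phi(t,t')$ be the backward propagator of $\dot w=Gw$. The off-diagonal entries of $-G$ are nonnegative. Hence $\Phi(t,t')$ has nonnegative entries, and its diagonal entries are at least $e^{-C(t'-t)}$. For $t'\ge t+1$ we obtain, componentwise,
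\begin{equation}\label{back}
w(t)=\Phi(t,t')w(t')+\int_t^{t'}\Phi(t,\theta)s(\theta)\,d\theta\ \ge\ \Phi(t,t')w(t')+\gamma_1\Delta\binom11
\end{equation}
with a constant $\gamma_1>0$. If $w(t')\ge0$ for some $t'\ge1$, then \eqref{back} with $t=0$ gives $k_0(x)-k_0(y)>\gamma_1L|x-y|$. This is impossible if $L\ge\Lip(k_0)/\gamma_1$.
\end{proof}

We fix this $L$, write $\omega:=\omega_{A,L}$, and set $z(x,t):=(A(x),k(x,t),c(x,t))$. The \emph{repelling region} is the open set
\[
\mathcal R:=\big\{(a,k,c)\in(0,\infty)^3:\ 0<|f_{kk}|\,\tau(c)<(f_k-\beta)(\rho+\beta-f_k)\big\}.
\]
The next lemma bounds the share of locations that linger near a point of $\mathcal R$. The bound is uniform in the starting date.

\begin{lemma}\label{lem:linger}
Every $z_0\in\mathcal R$ has a neighborhood $V$ and constants $C,\lambda>0$, all independent of $A$ and $k_0$, such that for $t,S\ge1$
\[
\big|\{x:\ z(x,t')\in V\text{ for all }t'\in[t,t+S]\}\big|\le\omega(Ce^{-\lambda S}).
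\]
\end{lemma}

\begin{proof}
Let $E$ be the set in question and let $x,y\in E$. If $V$ is a small box, the matrix $G$ of this pair stays, on $[t,t+S]$, as close as we wish to
\[
G_0=\begin{pmatrix}f_k-\beta&-1/|U''|\\ -U'|f_{kk}|&\rho+\beta-f_k\end{pmatrix},
\]
evaluated at $z_0$. This matrix has trace $\rho$ and positive determinant, so its eigenvalues have positive real parts. A quadratic Lyapunov function for $-G_0$ also works for all nearby matrices. Hence $|\Phi(t,t+S)|\le Ce^{-\lambda S}$.

If $\Delta=A(y)-A(x)>L|x-y|$, then by \eqref{back} both components of $w(t)$ are at least $\gamma_1\Delta-Ce^{-\lambda S}$. Lemma \ref{lem:order} excludes $w(t)\ge0$, so $\Delta\le Ce^{-\lambda S}$. In all cases,
\[
|A(x)-A(y)|\le L|x-y|+Ce^{-\lambda S}\qquad\text{for }x,y\in E.
\]
The $L$-Lipschitz function $\vartheta(x):=\inf_{y\in E}(A(y)+L|x-y|)$ therefore satisfies $|A-\vartheta|\le Ce^{-\lambda S}$ on $E$.
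\end{proof}

For the rest of this section we assume that returns diminish slowly at the modified golden rule:
\begin{equation}\label{gap}
|f_{kk}(a,k^*(a))|\,\tau(c)<\beta(\rho-\beta)\qquad\text{for all }a\in[a_-,a_+],\ c\in(0,\oF].
\end{equation}
For isoelastic utility, $\tau(c)=c/\sigma$, and \eqref{gap} holds for any given technology once the risk aversion $\sigma$ is large enough. For $r>0$, we define the rich club, the poor club and the middle by
\[
\Omega_\pm(t):=\{x:\pm(k(x,t)-k^*(A(x)))>r\},\qquad \Omega_0(t):=\Omega\setminus(\Omega_+(t)\cup\Omega_-(t)).
\]
The motion of the economy is measured by
\[
I(t,S):=\int_t^{t+S}\|k_t(\cdot,t')\|_1\,dt' .
\]

\begin{lemma}\label{lem:master}
Let \eqref{gap} hold. For every sufficiently small $r>0$ there are $m,\lambda,C>0$, independent of $A$ and $k_0$, such that for all $t,S\ge1$
\begin{align}
|\Omega_0(t)|&\le C\,\omega(Ce^{-\lambda S})+C\,I(t,S),\label{m1}\\
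|\Omega_\pm(t)|&\ge m-|\Omega_0(t)|-C/S-C\,I(t,S).\label{m2}
\end{align}
The required smallness of $r$ depends only on the primitives.
\end{lemma}

\begin{proof}
By \eqref{gap}, the compact set
\[
\big\{\big(a,\,k^*(a),\,f(a,k^*(a))-\beta k^*(a)+h\big):\ a_-\le a\le a_+,\ 0\le h\le\beta\ok\big\}
\]
lies in $\mathcal R$. Cover it by finitely many neighborhoods $V_j$ from Lemma \ref{lem:linger}. Since $c=f(A,k)-\beta k+h-k_t$, Lebesgue's covering lemma gives $d>0$ with the following property.
\begin{itemize}
\item[$(*)$] If $|k(x,\cdot)-k^*(A(x))|$, $|k_t(x,\cdot)|$ and the oscillation of $h(x,\cdot)$ are at most $d$ on a time interval, then $z(x,\cdot)$ stays in a single $V_j$ on that interval.
\end{itemize}

To prove \eqref{m1}, we may assume that $I:=I(t,S)\le r$. Then $h(x,\cdot)$ oscillates by at most $\beta C_Jr$ on $[t,t+S]$. Outside a set of measure at most $I/r$, we have $\int_t^{t+S}|k_t(x,t')|\,dt'\le r$. If such a point $x$ lies in $\Omega_0(t)$, then $|k-k^*(A(x))|\le2r$ on $[t,t+S]$. Also $|k_t|\le C\sqrt r$ there, because $k_t$ is Lipschitz in time and $S\ge1$. For small $r$, property $(*)$ applies, and Lemma \ref{lem:linger} gives \eqref{m1}.

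For \eqref{m2}, we integrate the second equation of \eqref{os} over $\Omega\times[t,t+S]$. The term $\LL q$ drops out. Let $\tilde q(x)\in[\uq,\oq]$ be the time average of $q(x,\cdot)$ over this interval. Freezing $k$ at time $t$, we get
\[
\Big|\int_\Omega\tilde q(x)\big(\rho-f_k(A(x),k(x,t))\big)\,dx\Big|\le\oq/S+CI .
\]
There are constants $r_1,r_2>0$ with $\pm(\rho-f_k)\ge r_1$ on $\Omega_\pm(t)$ and $|\rho-f_k|\le r_2$ everywhere. Hence
\[
\uq r_1|\Omega_\mp(t)|\le\oq r_2\big(1-|\Omega_\mp(t)|\big)+\oq/S+CI .
\]
Since $1-|\Omega_\mp|=|\Omega_\pm|+|\Omega_0|$, this is \eqref{m2} with $m=\uq r_1/(\uq r_1+\oq r_2)$.
\end{proof}

We fix a sufficiently small $r$ and the corresponding $m$. Neither number depends on how close $A$ is to a constant.

\begin{theorem}\label{thm:clubs}
Let Assumption \ref{ass} and \eqref{gap} hold, and let $A$ be $L$-irregular for the constant $L$ of Lemma \ref{lem:order}. Suppose that $\|k_t(\cdot,t)\|_1\to0$ as $t\to\infty$. Then:
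\begin{itemize}
\item[(i)] $|\Omega_0(t)|\to0$ and $\liminf_{t\to\infty}|\Omega_\pm(t)|\ge m$.
\item[(ii)] There are points $x_t,y_t\in\Omega$ with $|x_t-y_t|\to0$ and
\[
\liminf_{t\to\infty}\big(k(x_t,t)-k(y_t,t)\big)\ge2r .
\]
\item[(iii)] Every sequence $t_j\to\infty$ has a subsequence along which $k(\cdot,t_j)$ converges almost everywhere and in $L^1(\Omega)$. Every limit $k_\infty$ is an optimal steady state, meaning that the constant plan starting from $k_\infty$ is optimal. It satisfies $|k_\infty-k^*(A)|\ge r$ almost everywhere, and it has no continuous representative.
\end{itemize}
Even without the hypothesis on $k_t$, the capital distribution cannot converge in $L^1(\Omega)$ to a continuous function.
\end{theorem}

\begin{proof}
$(i)$ Let first $t\to\infty$ and then $S\to\infty$ in Lemma \ref{lem:master}, and use Lemma \ref{lem:generic}\,(i).

$(ii)$ For large $t$ both clubs are nonempty. Let $d_t$ be their distance. If $d_t>0$, then by connectedness some point has distance $d_t/2$ from $\Omega_+(t)$. The open ball of radius $d_t/2$ around it lies in $\Omega_0(t)$. So $(i)$ forces $d_t\to0$. The claim follows because $k^*(A(\cdot))$ is uniformly continuous.

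$(iii)$ By Blaschke's selection theorem and a diagonal argument, we may assume that, for every rational $\xi$, the compact sets $\{k(\cdot,t_j)\le\xi\}$ and $\{k(\cdot,t_j)\ge\xi\}$ converge in the Hausdorff sense. Denote the possibly empty limits by $E^-_\xi$ and $E^+_\xi$.

Let $\xi<\xi'$ and $x,y\in E:=E^-_\xi\cap E^+_{\xi'}$. Choose $x_j\to x$ with $k(x_j,t_j)\ge\xi'$ and $y_j\to y$ with $k(y_j,t_j)\le\xi$. In Lemma \ref{lem:diff} for this pair, $u(t_j)\ge\xi'-\xi$, the function $u$ is uniformly Lipschitz, and
\[
|s|\le C\big(|x_j-y_j|+|A(x_j)-A(y_j)|\big).
\]
If $|x-y|$ is below a bound depending only on $\xi'-\xi$, on $A$ and on the primitives, then \eqref{mono} gives $v(t_j)>0$ for large $j$. Lemma \ref{lem:order} now yields $A(y)-A(x)\le L|x-y|$ in the limit. Thus $A$ is $L$-Lipschitz on every subset of $E$ of small diameter. Each such restriction has an $L$-Lipschitz extension to $\Omega$, so $|E|=0$. Every point at which $k(\cdot,t_j)$ diverges belongs to one of these countably many sets $E$. Hence $k(\cdot,t_j)\to k_\infty$ almost everywhere and in $L^1$.

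Put $c_\infty:=\LL k_\infty+f(A,k_\infty)$. Since $\|k_t\|_1\to0$, there are $S_j\to\infty$ such that $(k,c)\to(k_\infty,c_\infty)$ in $L^1$, uniformly on $[t_j,t_j+S_j]$. Let $q_\infty$ be a weak-$*$ limit point of the time averages of $q$ over these intervals. It takes values in $[\uq,\oq]$. Averaging the second equation of \eqref{os} gives
\[
(\rho-f_k(A,k_\infty))\,q_\infty=\LL q_\infty .
\]
Averaging $U(c')-U(c)\le q(c'-c)$ for each rational $c'>0$ gives $c_\infty=\chi(q_\infty)$. By Lemma \ref{lem:verify}, the constant plan is optimal.

By $(i)$, we have $|k_\infty-k^*(A)|\ge r$ almost everywhere, and each sign occurs on a set of measure at least $m$. No continuous function on the connected space $\Omega$ has these properties.

Finally, the Lipschitz continuity of $k_t$ gives
\begin{equation}\label{landau}
\|k_t(\cdot,t)\|_1\le\theta^{-1}\|k(\cdot,t+\theta)-k(\cdot,t)\|_1+C\theta\qquad\text{for }\theta>0 .
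\end{equation}
So convergence in $L^1$ implies $\|k_t\|_1\to0$, and the last assertion follows from $(iii)$.
\end{proof}

We now verify the hypothesis on $k_t$ for quadratic utility. To handle the constraint $c\ge0$, we require
\begin{equation}\label{theta}
\beta\,\Theta\le\rho .
\end{equation}
For a given technology this holds when $\beta$ is small, since $\Theta\to1$ as $\beta\to0$. Remark \ref{rem:example} shows that it is compatible with \eqref{gap}. We write $F:=\LL k+f(A,k)$, so that $c=F-k_t$.

\begin{lemma}\label{lem:energy}
Let \eqref{theta} hold and let $U'(0)<\infty$. Suppose that $|U'(c)-(b-c)|\le\zeta$ along the optimal path, for some $b>0$ and $\zeta\ge0$. Then, for $t\ge t_0$, we have $k_t\ge\beta\uk$ wherever $q>U'(0)$. Moreover, there is a constant $C$, which may also depend on $b$, such that
\[
\int_{t_0}^T\|k_t\|_2^2\,dt\le C+\zeta^2T\qquad\text{for all }T\ge t_0 .
\]
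\end{lemma}

\begin{proof}
Recall that $q^\sharp=U'(0)$, so that $c=0$ where $q>q^\sharp$. Fix $x$, and let $k^\dagger$ be the positive zero of $k\mapsto f(A(x),k)-\beta k$. Suppose that $q>q^\sharp$ and $k\ge k^\dagger$ at some time $t\ge t_0$. While $q>q^\sharp$, capital cannot fall below $k^\dagger$, because $k_t=h>0$ at that level. Thus $f_k\le\beta$, and \eqref{bounds} and \eqref{theta} give
\[
q_t\ge\rho q-\beta\Theta q^\sharp\ge\rho(q-q^\sharp).
\]
Then $q\to\infty$, a contradiction. So $q>q^\sharp$ implies $k<k^\dagger$, and hence $k_t\ge h\ge\beta\uk$.

Consider the bounded functions of time
\[
H:=\int_\Omega\big(U(c)-qc+qF\big)\,dx,\qquad
\Psi:=\int_\Omega\Big(bk-\int_0^kf(A,k')\,dk'-\tfrac12k\LL k\Big)dx .
\]
The derivative of $q\mapsto U(\chi(q))-q\chi(q)$ is $-\chi(q)$. So \eqref{os} and the symmetry of $\LL$ give $\dot H=\rho\int_\Omega qk_t$ and $\dot\Psi=\int_\Omega(b-F)k_t$. Since $q=U'(c)+(q-q^\sharp)^+$ and $F=c+k_t$, we obtain for $t\ge t_0$
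\begin{align*}
\frac d{dt}\Big(\frac H\rho-\Psi\Big)&=\|k_t\|_2^2+\int_\Omega(q-q^\sharp)^+k_t\,dx+\int_\Omega(U'(c)-b+c)\,k_t\,dx\\
&\ge\tfrac12\|k_t\|_2^2-\tfrac12\zeta^2 .
\end{align*}
Integration in time completes the proof.
\end{proof}

\begin{theorem}\label{thm:quad}
Let Assumption \ref{ass} hold with $U(c)=bc-c^2/2$ and $b>\oF$. Assume \eqref{gap} and \eqref{theta}, and let $A$ be $L$-irregular for the constant $L$ of Lemma \ref{lem:order}. Then the optimal path has the properties (i)--(iii) of Theorem \ref{thm:clubs}.

If in addition $\omega(\eta)=O(1/\log(1/\eta))$ as $\eta\to0$, then club membership becomes permanent. That is, up to a null set, $\Omega$ is the disjoint union of two sets $\Omega^\infty_\pm$ of measure at least $m$, and every $x\in\Omega_\pm^\infty$ lies in $\Omega_\pm(t)$ for all sufficiently large $t$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:energy} with $\zeta=0$ gives $\int_0^\infty\|k_t\|_2^2\,dt<\infty$. Since $k_t$ is Lipschitz in time, $\|k_t\|_2\to0$, and Theorem \ref{thm:clubs} applies.

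For the second part, note that Fubini's theorem also gives $k_t(x,t)\to0$ for almost every $x$. We call such points \emph{good}. For $t\ge t_0$, Lemma \ref{lem:energy} yields $(q-b)^+\le C|k_t|$, and hence
\begin{equation}\label{qF}
|q-(b-F)|\le C|k_t| .
\end{equation}
At a good point, $F_t=(f_k-\beta)k_t+\beta Jk_t\to0$. By \eqref{qF}, $q(x,t+\theta)-q(x,t)\to0$ for every $\theta$. Since $q_t$ is Lipschitz in time, $q_t(x,t)\to0$. The second equation of \eqref{loc} now gives
\begin{equation}\label{Xi}
\Xi(A(x),k(x,t),h(x,t))-g(x,t)\to0,
\end{equation}
where
\[
\Xi(a,k,h):=(\rho+\beta-f_k(a,k))\,(b-f(a,k)+\beta k-h).
\]
At $k=k^*(a)$ we have $\Xi_k=|f_{kk}|\,\tau(f-\beta k+h)-\beta(\rho-\beta)$, which is negative for $0\le h\le\beta\ok$ by \eqref{gap}. As $r$ is small, there is $\gamma_2>0$ such that $\Xi_k\le-\gamma_2$ whenever $|k-k^*(a)|\le2r$.

Fix a small $\eta>0$. Put $t_1:=1$ and $t_{i+1}:=t_i+S_i$, where $S_i$ is the largest $S\le i^2$ with $I(t_i,S)\le\eta$. If $S_i<i^2$, the Cauchy--Schwarz inequality gives $\eta^2\le S_i\int_{t_i}^{t_{i+1}}\|k_t\|_2^2\,dt$. Consequently,
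\[
\sum_i1/S_i<\infty .
\]
By \eqref{J} and \eqref{qF}, the time oscillations of $h$ and $g$ on $[t_i,t_{i+1}]$ are at most $C\eta+o(1)$ as $i\to\infty$.

Let $x$ be good, let $i$ be large depending on $x$, and suppose that $x\in\Omega_0(t)$ for some $t\in[t_i,t_{i+1}]$. Let $t'$ move away from $t$ in either direction within this interval. As long as $|k(x,t')-k^*(A(x))|\le2r$, relation \eqref{Xi} gives
\[
\gamma_2|k(x,t')-k(x,t)|\le C\eta+o(1)<\gamma_2r ,
\]
provided that $\eta$ is small enough. So $k(x,\cdot)$ stays in this band on the whole interval. For small $\eta$ and large $i$, property $(*)$ applies. Hence $x$ belongs to the set $E_i$ of locations for which $z$ stays in a single $V_j$ during $[t_i,t_{i+1}]$.

By Lemma \ref{lem:linger}, $|E_i|\le C\omega(Ce^{-\lambda S_i})=O(1/S_i)$. The Borel--Cantelli lemma shows that almost every $x$ eventually avoids $\Omega_0(t)$. By continuity in time, it then remains in one club. The bounds on $|\Omega_\pm^\infty|$ follow from (i).
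\end{proof}

\begin{remark}\label{rem:example}
The hypotheses can be met simultaneously. Let $\beta\le\rho/4$ and, for $0<\eta\le1$, let
\[
p'(k)=\frac{\rho+\delta}{\sqrt k}\,\exp\Big(\frac{1-\eta}2\cdot\frac{k^2-1}{k^2+1}\Big).
\]
Assumption \ref{ass}\,a) holds, $k^*(1)=1$, and $|f_{kk}(1,1)|=(\rho+\delta)\eta/2$. The exponential factor lies in $[e^{-1/2},e^{1/2}]$. So, for $a_+\le2$, we can fix $\ok$ and $b>\oF$ independently of $\eta$. Moreover, $1/k^\circ(1)\le e(5/4)^2$ and $\beta/\nu\le2/3$, which gives $(k^*(1)/k^\circ(1))^{\beta/\nu}<3$. If $b(\rho+\delta)\eta<2\beta(\rho-\beta)$ and $a_\pm$ are close to $1$, both \eqref{gap} and \eqref{theta} hold.

By Lemma \ref{lem:generic}\,(ii), all conclusions of Theorem \ref{thm:quad} then hold for the flat initial capital $k_0\equiv1$ and for suitable Lipschitz productivities that are uniformly as close to $1$ as we please.
\end{remark}

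An approximate form of the result survives perturbations of the utility function.

\begin{corollary}
Let the hypotheses of the first part of Theorem \ref{thm:quad} hold, and let $A$ be irregular. There are $r,m>0$ such that, for every $\eta>0$, some $\zeta>0$ has the following property. If $\tilde U$ satisfies Assumption \ref{ass}\,c) and $\|\tilde U-U\|_{C^2[0,b+1]}\le\zeta$, then the optimal path for $\tilde U$ satisfies
\[
|\Omega_0(t)|\le\eta,\qquad|\Omega_\pm(t)|\ge m-\eta
\]
outside a set of times of upper density at most $\eta$. The number $\zeta$ may depend on $A$ and $k_0$.
\end{corollary}

\begin{proof}
For small $\zeta$ we have $\tilde U'(b+1)<0$, so optimal consumption is at most $b+1$. Utility enters our estimates only through $\bar\sigma$, $q^\flat$, $\chi(q^\flat)$, $q^\sharp$, the Lipschitz constant of $\chi$, and the values of its first two derivatives in $G$. Hence the constants of Lemmas \ref{lem:order}--\ref{lem:master} can be chosen uniformly for small $\zeta$.

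Fix $S$ with $C\omega(Ce^{-\lambda S})+C/S\le\eta/2$. By Lemma \ref{lem:energy}, the upper time average of $I(\cdot,S)$ is at most $S\zeta$. The times with $CI(t,S)>\eta/4$ therefore have upper density at most $4CS\zeta/\eta$, which is at most $\eta$ for small $\zeta$. At all other times $t\ge1$, \eqref{m1} and \eqref{m2} give the claim.
\end{proof}

\section{The Threshold for the Amplification of Inequality}

We return to a general utility function and drop \eqref{gap} and \eqref{theta}. The economy with $A\equiv1$ has the flat steady state $k^*=k^*(1)$, $c^*=f(1,k^*)$, $q^*=U'(c^*)$. Let
\[
\kappa:=|f_{kk}(1,k^*)|\,\tau(c^*),\qquad K(t):=\int_\Omega k(x,t)\,dx .
\]

\begin{theorem}\label{thm:threshold}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] If $\kappa<\beta(\rho-\beta)$, there is $\eta_0>0$, depending only on the primitives, with the following property. For every $k_0$ and every $A$ that is $L$-irregular for the constant $L$ of Lemma \ref{lem:order} and satisfies $\|A-1\|_\infty\le\eta_0$,
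\[
\limsup_{t\to\infty}\|k(\cdot,t)-K(t)\|_1\ge\eta_0 .
\]
\item[(ii)] If $\beta\le\rho/2$ and $\kappa>\beta(\rho-\beta)$, then
\[
\sup_{t\ge0}\|k(\cdot,t)-k^*\|_\infty\le C\big(\|A-1\|_\infty+\|k_0-k^*\|_\infty\big)
\]
whenever the right-hand side is sufficiently small.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ We first claim that for each $\eta>0$ there is $\eta_0>0$ such that $\|A-1\|_\infty\le\eta_0$ and $\limsup_{t\to\infty}\|k-K\|_1<\eta_0$ imply
\begin{equation}\label{near}
\|k(\cdot,t)-k^*\|_1+\|q(\cdot,t)-q^*\|_1\le\eta\qquad\text{for all large }t .
\end{equation}
Suppose not. After shifts in time, we obtain optimal paths $(k^j,q^j,c^j)$ on $[-j,\infty)$ with $\|A_j-1\|_\infty\le1/j$ and $\|k^j-K^j\|_1\le1/j$, which violate the inequality in \eqref{near} at $t=0$.

The estimate \eqref{landau}, applied to $k^j-K^j$, gives $\|k^j_t-\dot K^j\|_1\to0$. By \eqref{state}, $\|c^j-\int_\Omega c^j\|_1\to0$. So, outside a set of vanishing measure, $q^j$ lies in an interval on which $\chi=\int_\Omega c^j+o(1)$. The mean $P^j:=\int_\Omega q^j$ is within $o(1)$ of that interval. Thus $\chi(P^j)-\int_\Omega c^j\to0$.

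A subsequence of $(K^j,P^j)$ therefore converges locally uniformly to a solution, defined on $\R$ and with values in $Q$, of the classical Ramsey system
\[
\dot K=f(1,K)-\chi(P),\qquad\dot P=(\rho-f_k(1,K))P .
\]
Its only positive rest point is $(k^*,q^*)$. Its divergence is $\rho>0$, so it has no periodic or homoclinic orbit. By the Poincar\'e--Bendixson theorem, our solution is the rest point. At $t=0$ we obtain $k^j\to k^*$ and $c^j\to c^*>0$ in $L^1$, and hence $q^j\to q^*$ in $L^1$. This contradiction proves the claim.

By hypothesis, $(1,k^*,c^*)\in\mathcal R$. Let $V$ be its neighborhood from Lemma \ref{lem:linger}. For $(a,h,g)=(1,\beta k^*,\beta q^*)$, the system \eqref{loc} has a source at $(k^*,q^*)$, since its Jacobian is similar to $G_0$. Choose a small closed ellipse $D$ around this point, on whose boundary the vector field points strictly outward. This remains true for nearby $(a,h,g)$. We may also arrange that $(a,k,\chi(q))\in V$ for such $a$ and all $(k,q)\in D$.

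Suppose that \eqref{near} holds for $t\ge t_1\ge1$, with $\eta$ and $\eta_0$ small. By \eqref{J}, $h$ and $g$ are then uniformly close to $\beta k^*$ and $\beta q^*$. So no location can enter $D$ after time $t_1$. On the other hand, \eqref{near} puts at least half of all locations in $D$ at time $t_1+S$. These have been in $D$ throughout $[t_1,t_1+S]$. Lemma \ref{lem:linger} gives $\frac12\le\omega(Ce^{-\lambda S})$ for all $S\ge1$, contradicting Lemma \ref{lem:generic}\,(i).

$(ii)$ With $d_1:=1/|U''(c^*)|$ and $d_2:=q^*|f_{kk}(1,k^*)|$, we have $d_1d_2=\kappa$. The linearization of \eqref{os} at the flat state is
\[
u_t=(\rho+\LL)u+d_1v,\qquad v_t=d_2u-\LL v .
\]
The spectrum of $-\LL$ on $C(\Omega)$ lies in $[0,\beta]$. For $\mu\in[0,\beta]$ we have $\mu(\rho-\mu)<\kappa$, that is, $(\rho/2-\mu)^2+\kappa>\rho^2/4$. Put $X:=\rho/2+\LL$. The holomorphic functional calculus defines a bounded operator $Y:=(X^2+\kappa)^{1/2}$, which commutes with $X$ and has its spectrum in $(\rho/2,\infty)$. In terms of $w:=d_1v+(X+Y)u$, the linearization becomes
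\[
u_t=(\rho/2-Y)u+w,\qquad w_t=(\rho/2+Y)w .
\]
For any bounded continuous forcing and any $u(0)\in C(\Omega)$, there is exactly one bounded solution: we solve for $w$ backward from infinity and then for $u$ forward.

The implicit function theorem in $C^1_b([0,\infty);C(\Omega))^2$, with parameters $(A,k_0)$, now gives a solution of \eqref{os} that satisfies the stated estimate. By Lemma \ref{lem:verify}, it is the optimal path.
\end{proof}

\begin{remark}
For $p(k)=k^\theta$ and $U'(c)=c^{-\sigma}$, the condition in (i) reads
\[
\sigma\,\beta(\rho-\beta)>\frac{1-\theta}{\theta}\,(\rho+\delta)\big(\rho+(1-\theta)\delta\big).
\]
With $\theta=0.8$, $\rho=\delta=0.05$ and $\beta=0.025$, the threshold is $\sigma=2.4$.
\end{remark}

In economic terms, capital held at one place is also the planner's means of supplying other places. When returns diminish slowly, it can be optimal to let some locations hold much capital and others little. Under the hypotheses of Theorem \ref{thm:quad}, this division does not fade. Marginal products of capital stay bounded away from the discount rate at all but a vanishing share of locations. The borders are specific to nonlocal mobility. With a Laplacian in \eqref{state}, any path with bounded capital and consumption is uniformly Lipschitz in space for $t\ge1$, which excludes property (ii) of Theorem \ref{thm:clubs}.

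We have not shown that the optimal path selects a single steady state, or that net investment dies out for nonquadratic utility. The long-run interaction of this mechanism with endogenous productivity growth also lies outside our results.

\begin{thebibliography}{}

\bibitem[Azariadis and Drazen, 1990]{ad}
Azariadis, C. and Drazen, A. (1990).
\newblock Threshold externalities in economic development.
\newblock {\em Quarterly Journal of Economics}, 105:501--526.

\bibitem[Bates et~al., 1997]{bfrw}
Bates, P.~W., Fife, P.~C., Ren, X., and Wang, X. (1997).
\newblock Traveling waves in a convolution model for phase transitions.
\newblock {\em Archive for Rational Mechanics and Analysis}, 138:105--136.

\bibitem[Boucekkine et~al., 2013]{bcf}
Boucekkine, R., Camacho, C., and Fabbri, G. (2013).
\newblock Spatial dynamics and convergence: The spatial {AK} model.
\newblock {\em Journal of Economic Theory}, 148:2719--2736.

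\bibitem[Boucekkine et~al., 2009]{bcz}
Boucekkine, R., Camacho, C., and Zou, B. (2009).
\newblock Bridging the gap between growth theory and the new economic geography: The spatial {R}amsey model.
\newblock {\em Macroeconomic Dynamics}, 13:20--45.

\bibitem[Boucekkine et~al., 2019]{bffg}
Boucekkine, R., Fabbri, G., Federico, S., and Gozzi, F. (2019).
\newblock Growth and agglomeration in the heterogeneous space: A generalized {AK} approach.
\newblock {\em Journal of Economic Geography}, 19:1287--1318.

\bibitem[Brito, 2004]{brito04}
Brito, P. (2004).
\newblock The dynamics of growth and distribution in a spatially heterogeneous world.
\newblock Working paper, Department of Economics, ISEG, Lisbon.

\bibitem[Brock and Xepapadeas, 2008]{bx}
Brock, W.~A. and Xepapadeas, A. (2008).
\newblock Diffusion-induced instability and pattern formation in infinite horizon recursive optimal control.
\newblock {\em Journal of Economic Dynamics and Control}, 32:2745--2787.

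\bibitem[Brock et~al., 2014]{bxy}
Brock, W.~A., Xepapadeas, A., and Yannacopoulos, A.~N. (2014).
\newblock Optimal agglomerations in dynamic economics.
\newblock {\em Journal of Mathematical Economics}, 53:1--15.

\bibitem[Frerick et~al., 2019a]{fmss}
Frerick, L., M{\"u}ller-F{\"u}rstenberger, G., Sachs, E.~W., and Somorowsky, L. (2019a).
\newblock A nonlocal spatial {R}amsey model with endogenous productivity growth on unbounded spatial domains.
\newblock arXiv:1909.02348.

\bibitem[Frerick et~al., 2019b]{fmss2}
Frerick, L., M{\"u}ller-F{\"u}rstenberger, G., Sachs, E.~W., and Somorowsky, L. (2019b).
\newblock The nonlocal {R}amsey model for an interacting economy.
\newblock arXiv:1909.02337.

\bibitem[Kurz, 1968]{kurz}
Kurz, M. (1968).
\newblock Optimal economic growth and wealth effects.
\newblock {\em International Economic Review}, 9:348--357.

\bibitem[Magill and Scheinkman, 1979]{ms}
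Magill, M. J.~P. and Scheinkman, J.~A. (1979).
\newblock Stability of regular equilibria and the correspondence principle for symmetric variational problems.
\newblock {\em International Economic Review}, 20:297--315.

\bibitem[Quah, 1996]{quah}
Quah, D. (1996).
\newblock Twin peaks: Growth and convergence in models of distribution dynamics.
\newblock {\em The Economic Journal}, 106:1045--1055.

\bibitem[Skiba, 1978]{skiba}
Skiba, A.~K. (1978).
\newblock Optimal growth with a convex-concave production function.
\newblock {\em Econometrica}, 46:527--539.

\bibitem[Smith, 1995]{smith}
Smith, H.~L. (1995).
\newblock {\em Monotone Dynamical Systems}.
\newblock American Mathematical Society.

\bibitem[Wirl and Feichtinger, 2005]{wf}
Wirl, F. and Feichtinger, G. (2005).
\newblock History dependence in concave economies.
\newblock {\em Journal of Economic Behavior and Organization}, 57:390--407.

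\end{thebibliography}

\end{document}
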